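\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand\sem[1]{\llbracket #1\rrbracket}
\newcommand\TT{\mathbf{true}}
\newcommand\FF{\mathbf{false}}
\newcommand\INT{\mathtt{int}}
\newcommand\OP{\mathbin{\mathtt{op}}}
\newcommand\nd{\mathbin{\Box}}
\newcommand\unit{(\,)}
\newcommand\ev[2]{\mathbf{event}\ #1;\,#2}
\newcommand\cond[3]{\mathbf{if}\ #1\ \mathbf{then}\ #2\ \mathbf{else}\ #3}
\newcommand\seq[1]{\widetilde{#1}}
\newcommand\sol{\mathrm{sol}}
\newcommand\lts{\mathtt{L}}
\newcommand\A{\mathcal{A}}
\newcommand\Lang{\mathcal{L}}
\newcommand\Inf{\mathbf{InfTraces}}
\newcommand\Fin{\mathbf{FinTraces}}
\newcommand\csa{\models_{\mathit{csa}}}
\newcommand\up{\mathbin{\uparrow}}
\newcommand\Ra{\Rightarrow}

\begin{document}

\title{Reducing Higher-Order Program Verification\\ to HFL Model Checking: A Proof without Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
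\institute{}
\maketitle

\begin{abstract}
Kobayashi, Tsukada and Watanabe reduced linear-time temporal verification of
simply typed higher-order programs with integers and non-determinism to model
checking of higher-order fixpoint logic (HFL) with integers. Their proof that
the reduction is sound and complete is long, and passes through two infinite
parity games. We give a short, self-contained proof for the same translations.
It follows one run of the program at a time, and stamps each function symbol
with the call that created it. Ordinal approximants then determine the parity
of every infinite chain of calls, and a computability argument shows that such
a chain exists. The same lemmas give their characterizations of
may/must-reachability and of prefix-closed regular trace properties.
\end{abstract}

\section{Introduction}

Model checking has been carried to higher orders in two ways. One makes the
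system higher-order, as in the model checking of recursion schemes
(HORS)~\cite{Ong}. The other makes the specification higher-order, as in the
model checking of HFL~\cite{VV}. Kobayashi, Tsukada and Watanabe~\cite{KTW}
showed that the second, once integers are added to the logic, captures the
verification of functional programs over infinite data. Their main result is
that a simply typed program $P$ and a parity word automaton $\A$ can be turned
into a formula that is valid exactly when $\A$ accepts no infinite trace of $P$.
The construction takes polynomial time, provided that the types in the formula
are omitted or shared.

The formula looks much like the program. For example, the definition
\[ f\,x=\cond{x\le 0}{\unit}{\bigl(f\,(x-1)\nd f\,(x-2)\bigr)}, \]
in which $\nd$ is non-deterministic choice, becomes the equation
\[ f\,x=_\alpha (x>0\lor\TT)\land\bigl(x\le 0\lor(f\,(x-1)\land f\,(x-2))\bigr). \]
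Taking the least fixpoint ($\alpha=\mu$) forbids an infinite recursion through
$f$, and taking the greatest ($\alpha=\nu$) permits it. The reduction has two
steps. First, functions are copied so that each copy records a priority of $\A$.
Then each copy is read as a $\mu$- or $\nu$-equation according to that priority.
What makes correctness difficult is that fixpoints of both kinds can be passed
as arguments and unfolded much later.

In this paper we give a direct proof of correctness. We number the calls of a
run, and stamp the function symbols introduced by the $k$-th call with $k$. The
stamps arrange the calls in a tree, whose infinite branches we call
\emph{chains}. The proof consists of three observations.
\begin{enumerate}
\item Every infinite run has a chain (Lemma~\ref{lem:chain}).
\item The truth value of the formula can be carried along a run by attaching
ordinals to the stamps. If it is true, all chains of that run have even
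priority, and if it is false, they all have odd priority (Lemma~\ref{lem:brun}).
\item When stamped symbols are treated as variables, the transformation that
copies functions is preserved by execution. So each call in the transformed
program displays the largest priority seen since its parent
(Lemma~\ref{lem:match}).
\end{enumerate}

The proof in~\cite{KTW} uses complete primes and coprimes, a parity game and its
opposite, memoryless and stable strategies, a strategy construction for each
direction, and a theorem that the chain of a run is unique. Ours needs none of
these. Apart from elementary facts on simple types, it uses only that extremal
fixpoints of monotone maps are reached by transfinite iteration. The statements
and translations are those of~\cite{KTW}, and Theorems~1--6 carry the same numbers
as there. The techniques behind the three observations also have earlier
sources, which are credited in Section~\ref{sec:related}.

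Section~\ref{sec:hfl} recalls the logic, and Section~\ref{sec:warm} shows the
argument on an example. Section~\ref{sec:lang} defines programs and stamped runs.
Section~\ref{sec:reach} treats reachability and trace properties, and
Section~\ref{sec:temporal} treats temporal properties, ending with the main
theorem (Theorem~\ref{th:main}). Sections~\ref{sec:related} and~\ref{sec:conc}
contain related work and concluding remarks. All proofs are given in the appendices.

\section{(Extended) HFL}\label{sec:hfl}

\subsection{Syntax and Semantics}

Types and formulas are as follows, where $n$ is an integer, $\OP$ an integer
operation, and $p$ a member of a set of integer predicates closed under negation.
We omit the box modality, which no translation uses.
\begin{align*}
\tau&::=\bullet\mid\sigma\to\tau\qquad\qquad \sigma::=\tau\mid\INT\\
\varphi&::=n\mid\varphi\OP\varphi\mid\TT\mid\FF\mid p(\seq\varphi)\mid
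 \varphi\lor\varphi\mid\varphi\land\varphi\mid\langle a\rangle\varphi\\
&\qquad\mid x\mid\lambda x.\varphi\mid\varphi\,\varphi\mid\mu x^\tau.\varphi\mid\nu x^\tau.\varphi
\end{align*}
Formulas are simply typed, with $\bullet$ the type of propositions.

Fix a finite labeled transition system (LTS) $\lts$ with state set $U$ and an
initial state. Let $\mathcal D_\bullet$ be $2^U$ ordered by inclusion, let
$\mathcal D_\INT$ be $\mathbb Z$ ordered by equality, and let
$\mathcal D_{\sigma\to\tau}$ be the set of monotone maps from $\mathcal D_\sigma$ to
$\mathcal D_\tau$, ordered pointwise. Each $\mathcal D_\tau$ is a complete lattice.
The meaning $\sem\varphi\rho$ under a valuation $\rho$ is the usual one. In
particular, $\langle a\rangle\varphi$ holds at the states with an $a$-successor
satisfying $\varphi$, and $\mu$ and $\nu$ denote least and greatest fixpoints.
We write $\lts\models\varphi$ if the closed proposition $\varphi$ holds at the
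initial state. The LTS $\lts_0$ has one state and no transition.

A \emph{point} of the type $\tau=\sigma_1\to\dots\to\sigma_l\to\bullet$ is a tuple
$(d_1,\dots,d_l,q)$ with $d_i\in\mathcal D_{\sigma_i}$ and $q\in U$. An element
$v\in\mathcal D_\tau$ \emph{has value} $\TT$ at this point if
$q\in v\,d_1\cdots d_l$, and $\FF$ otherwise. Joins and meets are computed point
by point.

\subsection{HES}\label{sec:hes}

A \emph{hierarchical equation system} (HES) has the form
\[ \Phi=(f_1=_{\alpha_1}\varphi_1;\ \dots;\ f_n=_{\alpha_n}\varphi_n,\quad\varphi), \]
where $\alpha_i\in\{\mu,\nu\}$ and the formulas contain no fixpoint operators. It
stands for the formula obtained by deleting the last equation, substituting
$\alpha_nf_n.\varphi_n$ for $f_n$ everywhere else, and repeating.

We need the same process on the semantic side. Identify a valuation of
$f_1,\dots,f_n$ with a tuple, and put $F_i(\rho)=\sem{\varphi_i}\rho$. The valuation
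$\sol(v_1,\dots,v_i)$ keeps the given values and solves the remaining equations.
It is defined by downward induction, starting from
$\sol(v_1,\dots,v_n)=(v_1,\dots,v_n)$:
\begin{align*}
G_{v_1,\dots,v_{i-1}}(x)&=F_i(\sol(v_1,\dots,v_{i-1},x)),\\
\sol(v_1,\dots,v_{i-1})&=\sol(v_1,\dots,v_{i-1},\,\alpha_i\,G_{v_1,\dots,v_{i-1}}).
\end{align*}
Here $\mu\,G$ and $\nu\,G$ are the least and greatest fixpoints of $G$, and all
these maps are monotone. By the same induction, eliminating
$f_n,\dots,f_{i+1}$ turns any formula $\psi$ into one whose meaning under
$(v_1,\dots,v_i)$ is $\sem\psi(\sol(v_1,\dots,v_i))$. Hence $\Phi$ denotes
$\sem\varphi(\sol())$.

\section{Warming Up}\label{sec:warm}

The following program is adapted from~\cite[Example~10]{Kori}. It has the
definitions $g\,k=k$ and $h\,y=y\,(h\,y)$, and the main term $h\,g$. We stamp the
symbols of the main term with $0$, and those introduced by the $k$-th call with $k$:
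\[ h^0g^0\ \to\ g^0(h^1g^0)\ \to\ h^1g^0\ \to\ g^0(h^3g^0)\ \to\ h^3g^0\ \to\ \cdots. \]
The stamp on the head of a call names its parent. Calls $2,4,6,\dots$ are children
of the root $0$ and have no children themselves, while calls $1,3,5,\dots$ form a
chain. The tree is infinitely branching, so K\"onig's lemma would not suffice to
find a chain in general.

The corresponding HES is
\[ (g=_\mu\lambda k.k;\ \ h=_\alpha\lambda y.\,y\,(h\,y),\quad h\,g). \]
It is true for $\alpha=\nu$, although the outermost variable $g$ is a least
fixpoint and is unfolded infinitely often. Only the chain matters.

To see why, let $\alpha=\mu$ and suppose that the HES were true. Then $h^0$ could be
read as some ordinal approximant of $h$ with the first term still true. After the
first call, $h^1$ could be read as a strictly earlier approximant, then $h^3$ as
an earlier one still, and so on, which is impossible. The calls of $g^0$ yield no
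such descent, because each of them starts again from the same approximant. Our
proof is this argument, with one ordinal for each equation.

\section{Target Language}\label{sec:lang}

\subsection{Syntax and Typing}

Let $a$ range over a finite set of \emph{events}. Types and terms are given by
\begin{align*}
\kappa&::=\star\mid\eta\to\kappa\qquad\qquad\eta::=\kappa\mid\INT\\
t&::=\unit\mid x\mid n\mid t\OP t\mid t\,t\mid\ev at\mid t\nd t\mid\cond{p(\seq t)}tt.
\end{align*}
A \emph{program} $P$ consists of definitions $f_i\,\seq x_i=u_i$ ($1\le i\le n$)
and a main term. The variables $f_i$ are called \emph{function symbols}. A term is
\emph{closed} if it contains no other variables, and the main term is closed.

Programs are simply typed and are given with their types. The type $\star$ is
required of $\unit$, of the $u_i$, of the main term, and of events, choices and
conditionals together with their continuations and branches. As no function
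returns an integer, a closed term of type $\INT$ is built from numerals and
operations alone.

\subsection{Operational Semantics}

Evaluation is call-by-name. A closed term of type $\star$ has one of five shapes.
The term $\unit$ has no successor. A conditional steps to the branch selected by
its test. The term $t_1\nd t_2$ steps to $t_1$ or to $t_2$. The term $\ev at$ raises
$a$ and steps to $t$. Finally, a \emph{call} $f_i\,\seq t$ steps to
$[\seq t/\seq x_i]u_i$.

A \emph{run} is a finite or infinite sequence of steps from the main term, and its
\emph{trace} is the sequence of events raised. We write $\Fin(P)$ and $\Inf(P)$ for
the sets of finite and of infinite traces. A trace is \emph{full} if it comes from
a run that is infinite or ends in $\unit$. An infinite run with finitely many
events is \emph{silent}. Every infinite run performs infinitely many calls,
because the other steps shrink the term.

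\begin{definition}[Stamps and chains]
Let $u^{(k)}$ be $u$ with every function symbol $f$ replaced by a copy $f^k$.
We stamp a run by starting from $t^{(0)}$, where $t$ is the main term, and by
performing its $k$-th call $(k\ge1)$ as
\[ f_i^j\,\seq t\ \to\ [\seq t/\seq x_i]\,u_i^{(k)}. \]
This call has \emph{head} $f_i^j$ and \emph{parent} $j$; note that $j<k$. A
\emph{chain} is an infinite sequence of calls $k_1,k_2,\dots$ such that $k_r$ has
parent $k_{r-1}$ for all $r\ge1$, where $k_0=0$.
\end{definition}

Stamps do not affect evaluation, and from now on all runs are stamped.

\subsection{Programs as Formulas}\label{sec:transl}

The four translations of~\cite{KTW} follow one pattern. The type $\star$ becomes
$\bullet$. The map $t\mapsto t^\dagger$ preserves variables, numerals, operations and
application, and sends $\cond{p(\seq t)}{t_1}{t_2}$ to
$(\neg p(\seq t^\dagger)\lor t_1^\dagger)\land(p(\seq t^\dagger)\lor t_2^\dagger)$.
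(For may-reachability, \cite{KTW} uses the equivalent disjunctive form.)
A program with main term $t$ becomes the HES with equations
$f_i=_{\alpha_i}\lambda\seq x_i.u_i^\dagger$ and main formula $t^\dagger$. The
remaining clauses are:
\[
\begin{array}{l|c|c|c|l}
\text{HES}&\ \unit^\dagger\ &\ (\ev at)^\dagger\ &\ (t_1\nd t_2)^\dagger\ &\ \alpha_i\\\hline
\Phi_{P,\mathit{may}}&\FF&\TT&t_1^\dagger\lor t_2^\dagger&\ \mu\\
\Phi_{P,\mathit{must}}&\FF&\TT&t_1^\dagger\land t_2^\dagger&\ \mu\\
\Phi_{P,\mathit{path}}&\TT&\langle a\rangle t^\dagger&t_1^\dagger\land t_2^\dagger&\ \nu\\
\Phi_{(P,\Omega),\mathit{csa}}&\TT&t^\dagger&t_1^\dagger\land t_2^\dagger&\ \text{see Section~\ref{sec:csa}}
\end{array}
\]
Each translation commutes with substitution.

\section{Reachability and Trace Properties}\label{sec:reach}

We begin with the three translations that use a single kind of fixpoint. In the
first two theorems, $a$ is the only event.

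\begin{theorem}\label{th:may}
Some run of $P$ raises $a$ if and only if $\lts_0\models\Phi_{P,\mathit{may}}$.
\end{theorem}

\begin{theorem}\label{th:must}
Every full trace of $P$ contains $a$ if and only if
$\lts_0\models\Phi_{P,\mathit{must}}$.
\end{theorem}

Next let $L$ be a non-empty, prefix-closed regular language. Its minimal
deterministic automaton without dead states has a partial transition function
$\delta$, and can read a word exactly when the word is in $L$. Let $\lts_L$ be this
automaton viewed as an LTS.

\begin{theorem}\label{th:path}
$\Fin(P)\subseteq L$ if and only if $\lts_L\models\Phi_{P,\mathit{path}}$.
\end{theorem}

In each case we follow a run along which the truth value of the HES is preserved.
Such a run must stop if the value is $\TT$ and all equations are $\mu$, or if the
value is $\FF$ and all equations are $\nu$. Appendix~\ref{app:reach} has the proofs.

\section{Linear-Time Temporal Properties}\label{sec:temporal}

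We turn to the problem of whether $\Inf(P)$ avoids a given $\omega$-regular
language. Section~\ref{sec:csa} characterizes a parity condition on chains by an
HES, and Section~\ref{sec:tocsa} reduces the problem to that condition.

\subsection{Call-sequence analysis}\label{sec:csa}

\begin{definition}
A \emph{priority assignment} $\Omega$ maps the function symbols of $P$ to natural
numbers. A chain is \emph{even} or \emph{odd} according to the largest priority
that its heads take infinitely often. We write $\csa(P,\Omega)$ if every chain of
every run of $P$ is even.
\end{definition}

This is the call-sequence analysis of~\cite{KTW}. There, $g$ is recursively called
from a call of $f$ if, after the symbols in that copy of the body of $f$ are
marked, a marked $g$ reaches head position. Stamping simply marks all bodies at
once. As in the proof in~\cite{KTW}, the main term counts as the body of a fresh
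main function, which is our root $0$.

To complete the definition of $\Phi_{(P,\Omega),\mathit{csa}}$, list the definitions
so that $\Omega(f_1)\ge\dots\ge\Omega(f_n)$, and let $\alpha_i$ be $\nu$ if
$\Omega(f_i)$ is even and $\mu$ otherwise.

\begin{theorem}\label{th:csa}
$\csa(P,\Omega)$ if and only if $\lts_0\models\Phi_{(P,\Omega),\mathit{csa}}$.
\end{theorem}

The proof is in Appendix~\ref{app:csa}.

\subsection{From temporal verification to call-sequence analysis}\label{sec:tocsa}

Let $\A=(Q,\Sigma,\delta,q_I,\Omega_\A)$ be a non-deterministic parity word
automaton over the events. An infinite run of $\A$ is accepting if the largest
priority seen infinitely often is even, and $\Lang(\A)$ is the set of words with an
accepting run. By adding a rejecting sink, we assume that every $\delta(q,a)$ is
non-empty.

The transformation of~\cite{KTW} is directed by \emph{intersection types}:
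\[ \theta::=q\mid I\to\theta\qquad\qquad
 I::=\INT\mid\textstyle\bigwedge_{1\le i\le l}(\theta_i,m_i). \]
Here $q\in Q$, $m_i\in\mathbb N$, $l\ge0$, and the pairs of an intersection are
distinct and listed in a fixed order. An environment $\Gamma$ is a finite set of
bindings $x:\INT$ and $x:(\theta,m,c)$. A variable may have several bindings of the
second kind. In such a binding, the \emph{counter} $c$ records the largest priority
seen so far, and the copy $x_{\theta,m}$ may be used when $c=m$. The environment
$\Gamma\up m$ is obtained by replacing each counter $c$ with $\max(c,m)$.
Figure~\ref{fig:rules} defines the judgment $\Gamma\vdash t:\theta\Ra t'$.

\begin{figure}[t]
\begin{gather*}
\frac{x:(\theta,m,m)\in\Gamma}{\Gamma\vdash x:\theta\Ra x_{\theta,m}}\ \textsc{(Var)}
\qquad
\frac{x:\INT\in\Gamma}{\Gamma\vdash x:\INT\Ra x_\INT}
\qquad
\frac{}{\Gamma\vdash n:\INT\Ra n}
\\[1ex]
\frac{}{\Gamma\vdash\unit:q\Ra\unit}
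\qquad
\frac{\Gamma\vdash t_i:\INT\Ra t_i'\quad(i=1,2)}{\Gamma\vdash t_1\OP t_2:\INT\Ra t_1'\OP t_2'}
\qquad
\frac{\Gamma\vdash t_i:q\Ra t_i'\quad(i=1,2)}{\Gamma\vdash t_1\nd t_2:q\Ra t_1'\nd t_2'}
\\[1ex]
\frac{\Gamma\vdash e_j:\INT\Ra e_j'\quad(\text{all }j)\qquad\Gamma\vdash t_i:q\Ra t_i'\quad(i=1,2)}
{\Gamma\vdash\cond{p(\seq e)}{t_1}{t_2}:q\Ra\cond{p(\seq e\,')}{t_1'}{t_2'}}
\\[1ex]
\frac{\delta(q,a)=\{q_1,\dots,q_l\}\qquad\Gamma\up\Omega_\A(q_i)\vdash t:q_i\Ra t_i'\quad(1\le i\le l)}
{\Gamma\vdash(\ev at):q\Ra\ev a{(t_1'\nd\dots\nd t_l')}}\ \textsc{(Event)}
\\[1ex]
\frac{\Gamma\vdash t:\INT\to\theta\Ra t'\qquad\Gamma\vdash e:\INT\Ra e'}
{\Gamma\vdash t\,e:\theta\Ra t'\,e'}\ \textsc{(AppInt)}
\\[1ex]
\frac{\Gamma\vdash t:\bigwedge_{1\le i\le l}(\theta_i,m_i)\to\theta\Ra t'\qquad
\Gamma\up m_i\vdash u:\theta_i\Ra u_i'\quad(1\le i\le l)}
{\Gamma\vdash t\,u:\theta\Ra t'\,u_1'\cdots u_l'}\ \textsc{(App)}
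\end{gather*}
\caption{The transformation of terms, from~\cite{KTW}}\label{fig:rules}
\end{figure}

Abstractions occur only at the top of definitions, so we fold their rules into the
transformation of programs. For $I=\bigwedge_i(\theta_i,m_i)$, let
$[x:I]=\{x:(\theta_i,m_i,0)\}_i$, and let $x_I$ be the list of the copies
$x_{\theta_i,m_i}$. For $I=\INT$, let $[x:I]=\{x:\INT\}$ and $x_I=x_\INT$.

\begin{definition}\label{def:prog}
Let $\Xi$ be a finite set of bindings $f:(\theta,m)$ of function symbols, and let
$\Xi_0=\{f:(\theta,m,0)\mid f:(\theta,m)\in\Xi\}$. We write
$\Xi\vdash P\Ra(P',\Omega)$ if the following hold.
\begin{itemize}
\item The main terms $t$ of $P$ and $t'$ of $P'$ satisfy $\Xi_0\vdash t:q_I\Ra t'$.
\item $P'$ has one definition for each $f:(\theta,m)\in\Xi$. If $f$ is defined by
$f\,x_1\cdots x_l=u$, then $\theta=I_1\to\dots\to I_l\to\theta'$, and the definition
is $f_{\theta,m}\,(x_1)_{I_1}\cdots(x_l)_{I_l}=u'$, where
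\[ \Xi_0\cup[x_1:I_1]\cup\dots\cup[x_l:I_l]\vdash u:\theta'\Ra u'. \]
\item $\Omega(f_{\theta,m})=m+1$.
\end{itemize}
\end{definition}

\begin{example}[after~\cite{KTW}]
Let $\A$ move to $q_a$ (initial, priority $0$) on $a$, and to $q_b$ (priority $1$)
on $b$. It accepts the words with finitely many $b$'s. The definition
$f=(\ev af)\nd(\ev bf)$ can be transformed into two definitions, of $f_{q_a,0}$ and
$f_{q_b,1}$, both with the body $(\ev a{f_{q_a,0}})\nd(\ev b{f_{q_b,1}})$. Their
priorities are $1$ and $2$. A chain is odd exactly when the trace of its run is
accepted.
\end{example}

In~\cite{KTW}, programs are assumed at this point to have no silent run. We state
the next theorem without that assumption.

\begin{theorem}\label{th:tr}
Suppose $\Xi\vdash P\Ra(P',\Omega)$. Then $\csa(P',\Omega)$ if and only if $P$ has no
silent run and $\Inf(P)\cap\Lang(\A)=\emptyset$.
\end{theorem}

\begin{theorem}\label{th:eff}
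From $P$ and $\A$ one can construct $\Xi$, a simply typed program $P'$, and
$\Omega$ such that $\Xi\vdash P\Ra(P',\Omega)$.
\end{theorem}

Silent runs can be removed by a dummy event, and a preliminary flattening of $P$
keeps $P'$ small. Together with Theorem~\ref{th:csa}, this gives the main theorem.

\begin{theorem}\label{th:main}
From any simply typed program $P$ and any non-deterministic parity word automaton
$\A$, one can construct an HES $\Phi$ without modal operators such that
\[ \Inf(P)\cap\Lang(\A)=\emptyset\quad\text{if and only if}\quad\lts_0\models\Phi. \]
The construction takes polynomial time when the types in $\Phi$ are omitted or
stored with sharing.
\end{theorem}

The proviso concerns only the representation: copying arguments makes types grow
exponentially in their order if they are written out as trees.
Theorems~\ref{th:tr}--\ref{th:main} are proved in Appendix~\ref{app:temporal}.

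\section{Related Work}\label{sec:related}

The translations and results above are due to Kobayashi, Tsukada and
Watanabe~\cite{KTW}, whose intersection types come from Kobayashi and
Ong~\cite{KO}. Their proof of Theorem~\ref{th:csa} first characterizes an HES by a
parity game on semantic values. It then extracts from the runs of the program a
winning strategy, in that game or in an opposite one. The second extraction needs
the chain of a run to be unique, and the existence of a chain is imported from
Kobayashi and Ong. We argue from the truth value to the runs in both directions.
This constrains \emph{all} chains of a run at once, so their number does not
matter. For Theorem~\ref{th:tr} we keep their idea of a substitution lemma followed
by a simulation. Stamps let a single invariant replace their two simulations and
their separate analysis of priorities. Their continuity and co-continuity
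arguments for Theorems~\ref{th:may}--\ref{th:path} are not needed either.

Tuples of ordinals as measures for nested fixpoints are the signatures of Streett
and Emerson~\cite{SE}. At higher orders, the closest argument we know is that of
Kori, Tsukada and Kobayashi~\cite{Kori}. To prove a cyclic proof system for HFL with
natural numbers sound, they label occurrences of fixpoint operators with their
unfolding history and with ordinals, and obtain a descending sequence. Our
Lemmas~\ref{lem:sig} and~\ref{lem:brun} use the same idea for equation systems and
program runs.

Lemma~\ref{lem:chain} uses Tait's computability method~\cite{Tait} in the way it is
used for higher-order dependency pairs~\cite{Blanqui,KISB}, where a non-computable
call is shown to lead to another one. We define computability relative to one
fixed run, so that the chain is found inside that run. What we add to these
techniques is the observation that, with stamps, they suffice for the whole
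reduction.

Several works relate higher-order fixpoints to parity conditions in other settings.
Bruse~\cite{Bruse} gives an operational semantics of HFL by Krivine automata, and
Tsukada~\cite{Tsukada} uses a game semantics of higher-order fixpoint arithmetic.
Watanabe et al.~\cite{WTOK} extend the reduction of~\cite{KTW} to branching-time
properties. For programs without infinite data, Walukiewicz~\cite{Wal} reduces model
checking to evaluation in a powerset model with both kinds of fixpoint, and
Parys~\cite{Parys} gives a simple algorithm that lowers the order step by step at
exponential cost. We do not reprove these results.

\section{Conclusion}\label{sec:conc}

We have reproved the reductions of~\cite{KTW} from reachability, trace and
linear-time properties of simply typed programs to HFL model checking with
integers. The proof divides the difficulty into three independent parts. Simple
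types ensure that an infinite run has a chain, ordinals fix the parity of that
chain, and intersection types tie that parity to the automaton.

\appendix
\section*{Appendix}

\section{Runs and Truth Values}\label{app:core}

\subsection{Existence of a Chain}

\begin{lemma}\label{lem:chain}
Every infinite run has a chain.
\end{lemma}
\begin{proof}
Fix an infinite run $R$. We define \emph{tame} closed stamped terms by induction on
types. Every term of type $\INT$ is tame. A term of type $\star$ is tame if it is not
one of the successive terms of $R$. A term $t$ of function type is tame if $t\,u$ is
tame for all tame $u$. We claim:
\begin{quote}
$(*)$ If all stamped symbols in $u$ are tame, and $\sigma$ substitutes tame terms
for the other variables of $u$, then $\sigma u$ is tame.
\end{quote}
We use induction on $u$. Variables, symbols, integer terms and applications are
immediate. The term $\unit$ is tame because $R$ is infinite. Let $u$ be an event, a
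choice or a conditional. If $\sigma u$ were a term of $R$, the next term of $R$
would be $\sigma u'$ for an immediate subterm $u'$ of $u$. But $\sigma u'$ is tame by
induction. This proves $(*)$.

Call $j$ \emph{wild} if some symbol $f_i^j$ is not tame. The first term of $R$ is not
tame, so $0$ is wild by $(*)$. Suppose that $j$ is wild, with $f_i^j$ not tame. Then
$f_i^j\,\seq t$ is a term of $R$ for some tame $\seq t$. It is a call with parent $j$,
say the $k$-th call. The next term $[\seq t/\seq x_i]u_i^{(k)}$ is not tame, so $k$ is
wild by $(*)$. Thus every wild number has a wild child, and starting from $0$ we
obtain a chain.\qed
\end{proof}

\subsection{Signatures}

Fix an LTS, an HES as in Section~\ref{sec:hes}, and a truth value $b$. An index $i$
is \emph{critical} if $(b,\alpha_i)$ is $(\TT,\mu)$ or $(\FF,\nu)$. For a monotone map
$G$ and an ordinal $\beta$, put
\[ G^\beta=\bigsqcup_{\gamma<\beta}G(G^\gamma)\ \text{ if }b=\TT,\qquad\qquad
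   G^\beta=\bigsqcap_{\gamma<\beta}G(G^\gamma)\ \text{ if }b=\FF. \]
Choose an ordinal $\Lambda$ of larger cardinality than the lattices in which
$f_1,\dots,f_n$ are interpreted. On these lattices, $G^\Lambda$ is $\mu\,G$ in the first
case and $\nu\,G$ in the second.

A \emph{signature} is a tuple $s=(s(1),\dots,s(n))$ of ordinals $\le\Lambda$. It
determines a valuation $\rho_s=(v_1,\dots,v_n)$ from left to right:
\[ v_i=\begin{cases}(G_{v_1,\dots,v_{i-1}})^{s(i)}&\text{if $i$ is critical,}\\
 \alpha_i\,G_{v_1,\dots,v_{i-1}}&\text{otherwise.}\end{cases} \]
If $s(j)=\Lambda$ for all $j>i$, then $\rho_s=\sol(v_1,\dots,v_i)$. In particular,
$\rho_{(\Lambda,\dots,\Lambda)}=\sol()$. We write $s\succ_i s'$ if $s'(j)=s(j)$ for all
$j<i$ and, in case $i$ is critical, $s'(i)<s(i)$.

\begin{lemma}\label{lem:sig}
\begin{enumerate}
\item[(a)] If $\rho_s(f_i)$ has value $b$ at a point, then so does $F_i(\rho_{s'})$ for
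some $s'$ with $s\succ_i s'$.
\item[(b)] In an infinite sequence $s\succ_{i_1}s'\succ_{i_2}s''\succ_{i_3}\cdots$, the
least index that occurs infinitely often is not critical.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\rho_s=(v_1,\dots,v_n)$ and $G=G_{v_1,\dots,v_{i-1}}$. Put
\[ s[\gamma]=(s(1),\dots,s(i-1),\gamma,\Lambda,\dots,\Lambda). \]
If $i$ is not critical, then $F_i(\rho_{s[\Lambda]})=G(v_i)=v_i$, and we take
$s'=s[\Lambda]$. If $i$ is critical, then $F_i(\rho_{s[\gamma]})=G(G^\gamma)$. Now $v_i$
is the join (for $b=\TT$) or the meet (for $b=\FF$) of these elements over
$\gamma<s(i)$. So one of them has value $b$ at the point, and we take $s'=s[\gamma]$.

(b) Let $i$ be that index. From some position on, all indices are at least $i$. The
$i$-th coordinate is unchanged by a step $\succ_j$ with $j>i$. If $i$ were critical,
it would decrease at each of the infinitely many steps $\succ_i$.\qed
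\end{proof}

\subsection{Runs That Preserve a Truth Value}

Now let the HES be one of the translations of a program $P$ from
Section~\ref{sec:transl}, and let $b$ be its value at the initial state. Given
signatures $s_0,s_1,\dots$, we evaluate a stamped term $t$ by interpreting $t^\dagger$
with each $f_i^j$ read as $\rho_{s_j}(f_i)$.

\begin{definition}
A \emph{$b$-run} is a finite or infinite run $t_0\to t_1\to\cdots$ together with
states $q_0,q_1,\dots$ of the LTS, a signature $s_0$, and a signature $s_k$ for each
call $k$ performed, such that
\begin{enumerate}
\item[(i)] each $t_r$ has value $b$ at $q_r$, and
\item[(ii)] $s_j\succ_i s_k$ whenever call $k$ has head $f_i^j$.
\end{enumerate}
\end{definition}

We always start from the $b$-run that consists of the main term, the initial state
and $s_0=(\Lambda,\dots,\Lambda)$. Extending a $b$-run by a choice or an event requires
only that the new term have value $b$ at the new state. The next lemma takes care
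of the other steps.

\begin{lemma}\label{lem:brun}
\begin{enumerate}
\item[(a)] A finite $b$-run that ends in a conditional or a call can be extended by
its next step, without changing the state.
\item[(b)] An infinite $b$-run has a chain. On each of its chains, the least $i$ such
that $f_i$ is the head infinitely often has $\alpha_i=\nu$ if $b=\TT$, and
$\alpha_i=\mu$ if $b=\FF$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A conditional has the same value as the selected branch. Suppose that the last
term is $f_i^j\,\seq t$, that the last state is $q$, and that this is the $k$-th call.
Let $\seq d$ be the meanings of $\seq t$. Then $\rho_{s_j}(f_i)$ has value $b$ at
$(\seq d,q)$. By Lemma~\ref{lem:sig}(a), there is $s_k$ with $s_j\succ_i s_k$ such that
$F_i(\rho_{s_k})$ has value $b$ at $(\seq d,q)$. This is the value of
$[\seq t/\seq x_i]u_i^{(k)}$ at $q$. No earlier value is affected, since the stamp $k$
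is new.

(b) A chain exists by Lemma~\ref{lem:chain}. By (ii), any chain $k_1,k_2,\dots$ gives
$s_0\succ_{i_1}s_{k_1}\succ_{i_2}s_{k_2}\succ_{i_3}\cdots$, where $f_{i_r}$ is the head
of call $k_r$. Apply Lemma~\ref{lem:sig}(b).\qed
\end{proof}

\section{Proofs for Section~\ref{sec:reach}}\label{app:reach}

Throughout, Lemma~\ref{lem:brun}(a) handles calls and conditionals. By
Lemma~\ref{lem:brun}(b), there is no infinite $\TT$-run if all equations are $\mu$, and
no infinite $\FF$-run if all equations are $\nu$.

\begin{proof}[of Theorem~\ref{th:may}]
If the HES is true, extend a $\TT$-run until it reaches an event, taking a true
operand at each choice. It cannot go on forever, and it cannot reach $\unit$, which
is false. So it reaches an event. If the HES is false, every run without event steps
can be made into a $\FF$-run, since both operands of a false choice are false.
Events are true, so no run reaches one.\qed
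\end{proof}

\begin{proof}[of Theorem~\ref{th:must}]
If the HES is true, every run without event steps can be made into a $\TT$-run. Such
a run is finite and does not end in $\unit$, so every full trace contains $a$. If the
HES is false, extend a $\FF$-run as far as possible, taking a false operand at each
choice. It never reaches an event, so it is infinite or ends in $\unit$. Its trace
is full and does not contain $a$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:path}]
The term $\ev at$ is true at $q$ exactly when $\delta(q,a)$ is defined and $t$ is true
there. So if the HES is true, every finite run can be made into a $\TT$-run whose
states follow $\delta$, and its trace is in $L$. If the HES is false, extend a
$\FF$-run by taking false operands and following $\delta$ as long as it is defined.
This cannot go on forever or reach $\unit$. So it stops at some $\ev at$ in a state
$q$ with $\delta(q,a)$ undefined. Raising $a$ gives a finite trace outside $L$.\qed
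\end{proof}

\section{Proofs for Section~\ref{sec:temporal}}\label{app:temporal}

\subsection{Proof of Theorem~\ref{th:csa}}\label{app:csa}

By the ordering of the equations, a chain is even exactly when the least $i$ such
that $f_i$ is its head infinitely often has $\alpha_i=\nu$.

Suppose that the HES is true. An event has the value of its continuation, and both
operands of a true choice are true. With Lemma~\ref{lem:brun}(a), it follows that
every run can be made into a $\TT$-run, step by step. All its chains are even by
Lemma~\ref{lem:brun}(b).

Suppose that the HES is false. A $\FF$-run never ends in $\unit$, and a false choice
has a false operand. With Lemma~\ref{lem:brun}(a), it follows that every finite
$\FF$-run can be extended, so there is an infinite one. It has an odd chain by
Lemma~\ref{lem:brun}(b).\qed

\subsection{Proof of Theorem~\ref{th:tr}}

Two facts can be read off Figure~\ref{fig:rules}. A derivation remains valid when
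bindings are added to its environment. A closed integer expression is transformed
into itself, in any environment.

\begin{lemma}[Substitution]\label{lem:subst}
Let all counters in $\Gamma$ be $0$, and let $\sigma,\sigma'$ be substitutions such that
\begin{itemize}
\item $\Delta\up m\vdash\sigma x:\theta\Ra\sigma'x_{\theta,m}$ for each
$x:(\theta,m,0)\in\Gamma$, and
\item $\sigma x=\sigma'x_\INT$ is a closed integer expression for each $x:\INT\in\Gamma$.
\end{itemize}
Then $\Gamma\up c\vdash t:\theta\Ra t'$ implies
$\Delta\up c\vdash\sigma t:\theta\Ra\sigma't'$, and likewise with $\INT$ in place of
$\theta$.
\end{lemma}
\begin{proof}
By induction on the derivation, for all $c$. In \textsc{Var}, a binding
$x:(\theta,m,m)\in\Gamma\up c$ forces $c=m$, so the conclusion is the first assumption.
For an integer variable, use the second. Every other rule is reapplied to the
induction hypotheses, using $(\Gamma\up c)\up m=\Gamma\up\max(c,m)$ and the same identity
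for $\Delta$.\qed
\end{proof}

Assume $\Xi\vdash P\Ra(P',\Omega)$. A \emph{product run} is an infinite run of $P$
together with a run of $\A$ on its finite or infinite trace. For $j<k$, let $c(j,k)$
be the largest priority of a state that $\A$ enters between calls $j$ and $k$, or $0$ if
it enters none. Here call $0$ means the start of the run. An infinite run of $P'$
\emph{matches} the product run if, whenever call $k$ of $P$ has head $f^j$, call $k$ of
$P'$ has head $f^j_{\theta,c(j,k)}$ for some $\theta$.

\begin{lemma}\label{lem:match}
Every product run is matched by an infinite run of $P'$, and every infinite run of
$P'$ matches a product run.
\end{lemma}
\begin{proof}
We treat stamped symbols as variables, and read $(f^j)_{\theta,m}$ as $f_{\theta,m}$
stamped with $j$. We build the two runs together, in rounds. Suppose that each has
performed $k$ calls, that their current terms are $t$ and $t'$, and that $\A$ is in
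state $q$. Let $c_j$ be the largest priority entered since call $j$, or $0$ if there is
none. The invariant is
\[ \Delta\vdash t:q\Ra t',\qquad\text{where }
 \Delta=\{g^j:(\theta,m,c_j)\mid g:(\theta,m)\in\Xi,\ 0\le j\le k\}. \]
It holds initially by Definition~\ref{def:prog}. The shape of $t$ determines the last
rule, and hence the shape of $t'$.
\begin{itemize}
\item If $t=\unit$, then $t'=\unit$ and both runs stop.
\item If $t$ is a conditional, then $t'$ is a conditional with the same test. If $t$
is a choice, so is $t'$. Both runs take the same side, and the premise for that side
is the new invariant.
\item If $t=\ev au$, then $t'=\ev a{(u_1'\nd\dots\nd u_l')}$, where
$\delta(q,a)=\{q_1,\dots,q_l\}$. Both programs raise $a$, and $\A$ moves to $q_i$ while
$P'$ selects $u_i'$. The premise $\Delta\up\Omega_\A(q_i)\vdash u:q_i\Ra u_i'$ is the new
invariant.
\item Let $t=f^j\,t_1\cdots t_l$, where $f\,x_1\cdots x_l=u$. The derivation types $f^j$
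by \textsc{Var} and then applies \textsc{App} or \textsc{AppInt} $l$ times. So $t'$ is a
call with head $f^j_{\theta,m}$, where $\theta=I_1\to\dots\to I_l\to q$, and \textsc{Var}
forces $m=c_j=c(j,k+1)$. This is the matching condition.

By Definition~\ref{def:prog}, the body $u'$ of $f_{\theta,m}$ satisfies
$\Gamma\vdash u:q\Ra u'$, where $\Gamma=\Xi_0\cup\bigcup_i[x_i:I_i]$. Put
\[ \Delta'=\Delta\cup\{g^{k+1}:(\theta',m',0)\mid g:(\theta',m')\in\Xi\}. \]
Let $\sigma$ and $\sigma'$ be the substitutions made by the two calls: they replace
parameters with arguments and stamp function symbols with $k+1$. They satisfy the
assumptions of Lemma~\ref{lem:subst} for $\Gamma$ and $\Delta'$. For the parameters, this
is given by the premises of \textsc{App} and \textsc{AppInt}, with $\Delta$ enlarged to
$\Delta'$. For the function symbols it is given by \textsc{Var}, since
$g^{k+1}:(\theta',m',m')\in\Delta'\up m'$. The lemma with $c=0$ yields
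$\Delta'\vdash\sigma u:q\Ra\sigma'u'$, which is the new invariant.
\end{itemize}
Each round takes one step of $P$ and a finite, positive number of steps of $P'$. In
each round, the options of $P$ and $\A$ correspond to those of $P'$. So we may prescribe
either infinite run and obtain the other.\qed
\end{proof}

We now prove Theorem~\ref{th:tr}. Take a product run and a matching run of $P'$. Their
calls have the same parents, so they have the same chains, and there is at least one
by Lemma~\ref{lem:chain}. Let $k_1,k_2,\dots$ be any chain, and put $k_0=0$. Its
priorities in $P'$ are the numbers $c(k_{r-1},k_r)+1$.

The calls $k_r$ cut the run into finite segments, and $c(k_{r-1},k_r)$ is the largest
priority entered in the $r$-th segment. If there are infinitely many events, then
$\limsup_r c(k_{r-1},k_r)$ is therefore the largest priority that $\A$ sees infinitely
often. Otherwise it is $0$. Hence the chain is odd exactly when the run of $\A$ is
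accepting or the run of $P$ is silent.

Every infinite run of $P$ extends to a product run, because no $\delta(q,a)$ is empty.
By Lemma~\ref{lem:match}, then, $P'$ has an odd chain if and only if $P$ has a silent
run or a trace in $\Lang(\A)$.\qed

\subsection{Proof of Theorem~\ref{th:eff}}

We use the canonical types of~\cite{KTW}. Let $M$ consist of $0$ and the priorities of
$\A$. For a simple type $\kappa$ and a state $q$, define $\kappa[q]$ by
\begin{gather*}
\star[q]=q,\qquad(\INT\to\kappa)[q]=\INT\to\kappa[q],\\
(\kappa_1\to\kappa_2)[q]=\textstyle\bigwedge_{q'\in Q,\,m\in M}(\kappa_1[q'],m)\to\kappa_2[q].
\end{gather*}
For a simple type environment $K$ and $c\in M$, let $\Gamma_c$ contain the integer
bindings of $K$, and $x:(\kappa[q],m,c)$ for all $x:\kappa\in K$, $q\in Q$ and $m\in M$.

If $t$ has type $\kappa$ under $K$, then for all $q$ and $c$ we can construct $t'$ with
$\Gamma_c\vdash t:\kappa[q]\Ra t'$, and similarly for type $\INT$. This is a recursion on
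$t$. At a variable, use the binding with $m=c$. Elsewhere, apply the rule for the
outermost construct, noting that $\Gamma_c\up m=\Gamma_{\max(c,m)}$.

Let $\Xi$ contain $f:(\kappa[q],m)$ for all function symbols $f:\kappa$, all $q\in Q$ and
all $m\in M$. Applying the construction with $c=0$ to the bodies and the main term gives
$\Xi\vdash P\Ra(P',\Omega)$. To type $P'$, read each state as $\star$, and read
$\bigwedge_{i\le l}(\theta_i,m_i)\to\theta$ as $\theta_1\to\dots\to\theta_l\to\theta$.
Each rule then gives a simple typing of its target, and all bodies have type
$\star$.\qed

\subsection{Proof of Theorem~\ref{th:main}}

The \emph{depth} of a subterm is the number of non-integer arguments and event
continuations that contain it. Let $N=|Q|\,|M|$. The construction above makes $N$
copies of each definition, and at most $N$ copies of each parameter in it. Within each
copy, a subterm of depth $d$ is copied at most $N^d$ times. We prepare $P$ in two
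standard steps, which bound the depth and remove silent runs.

\paragraph{Flattening.}
Working from the inside out, consider each non-integer argument and each event
continuation $u$ that is not a variable. Replace it with $g\,\seq x$, where $g$ is new and
$\seq x$ lists the parameters in $u$. Add the definition $g\,\seq x\,\seq y=u\,\seq y$, with
$\seq y$ chosen to make the body have type $\star$. The result has polynomial size and
depth at most $2$.

Expanding these abbreviations shows that the new program takes the same steps as the
old one, apart from calls of new symbols, which raise no event. Only finitely many such
calls can be consecutive. Indeed, if $g\,\seq v\,\seq w$ with $|\seq v|=|\seq x|$ steps to
another such call $g'\,\seq v'\,\seq w'$, then the head of $u$ is a parameter, so
$g'\,\seq v'$ is a proper subterm of $g\,\seq v$. The traces are therefore unchanged.

\paragraph{Removing silent runs.}
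Prefix every body with a new event $\mathtt{tick}$. Now no run is silent, and the depth
is at most $3$. Replace $\A$ with an automaton on $Q\times\{0,1\}$, with initial state
$(q_I,0)$. From $(q,e)$, it moves on $\mathtt{tick}$ to $(q,0)$, and on an old event $a$ to
any $(q',1)$ with $q'\in\delta(q,a)$. Give $(q,0)$ priority $1$, and $(q,1)$ priority
$\Omega_\A(q)+2$. This automaton accepts a word exactly when erasing the ticks leaves an
infinite word of $\Lang(\A)$. So the answer to the verification problem is unchanged.

\medskip
Apply Theorem~\ref{th:eff} to the prepared program and automaton, and let
$\Phi=\Phi_{(P',\Omega),\mathit{csa}}$. It contains no modal operator, and
Theorems~\ref{th:csa} and~\ref{th:tr} give the required equivalence. Since the depth is
bounded, $P'$ has polynomial size when each copy $x_{\kappa[q],m}$ is named by the triple
$(x,q,m)$. With sharing, each arrow in a source type contributes at most $N$ arrows to
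the target types. The recursion that builds $P'$, the sorting by priority, and the
translation into $\Phi$ all take polynomial time.\qed

\end{document}
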